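\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\opt}{\texttt{opt}}
\newcommand{\eps}{\varepsilon}

\title{A 0.58-Approximation for Last Truck Scheduling\\ with Cutoff Times and Two-sided Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the last truck scheduling problem of Benidis, Paschos, Gross and Iosifidis, in which a retailer times the final departure on each middle-mile connection so as to cover as much next-day demand as possible. When both departures and arrivals are capacitated, beating $1-1/e\approx0.632$ by a constant is NP-hard, and the best published guarantee we know of is the $1/2-\eps$ of local search over two matroids. We give a randomized polynomial-time algorithm with expected coverage at least $0.58\cdot\opt$. It allows arbitrary capacities, transit times, inventories and horizons, and requires that the arrival cutoffs be the only timing restrictions. The algorithm rounds a configuration LP and then fills the unused capacity with postponed trucks. If the cutoffs may be extended by a number of slots depending only on $\eps$, we obtain $1-1/e-\eps$ times the original optimum. The contribution is theoretical, as the exponent in the running time of the main algorithm is very large.
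\end{abstract}

\section{Introduction}

\subsection{Motivation}

An online retailer can promise next-day delivery only if some fulfillment center (FC) that stocks the product still has a truck that will reach the customer's delivery station (DS) before its cutoff. Later trucks serve more orders, but a facility can handle only a few trucks at a time. Benidis et al.\ \cite{BPGI} formalized this tension as a coverage problem $\cP$, with variants $\cP^{\text{(ob)}}$ and $\cP^{\text{(ib)}}$ that keep only the outbound or only the inbound capacities. Their main theorem shows that $\cP^{\text{(ob)}}$ is NP-hard and that $1-1/e$ is a barrier for $\cP^{\text{(ib)}}$ and $\cP$. They attain $1-1/e$ for the two one-sided variants by pipage rounding. For $\cP$ they point to general results on two matroids, namely $1/3$ by greedy and $1/2-\eps$ by local search, and they develop Lagrangian heuristics.

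The approximability of the full problem was thus left between $1/2$ and $0.632$. The general results ignore a simple feature of the model: a truck can be postponed, up to its deadline, without losing any coverage. We use this feature to close more than half of the gap.

\subsection{Contributions}

We prove that $\cP$, with the cutoffs as its only timing restrictions (Section~\ref{sec:model}), has a randomized polynomial-time $0.58$-approximation. Section~\ref{sec:theory} states this result together with the hardness bounds, and Section~\ref{sec:alg} presents the algorithm.

The difficulty is that trucks close to their deadline cannot be postponed, and they may occupy the very slots into which other trucks should move. We handle this in two phases. The first resolves contention by a rule that leaves a prescribed share of every FC slot unused. The second fills these leftovers. Its key step is a postponement lemma, which shows that the leftovers suffice however the immovable trucks are arranged in time. Section~\ref{sec:disc} discusses limitations, and the appendix contains the longer proofs.

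\section{Literature Review}

Last truck scheduling was introduced in \cite{BPGI}. Brubaker et al.\ \cite{Bru} study a related model with constraint programming and heuristics. The problem is an instance of monotone submodular maximization over two partition matroids, where local search gives $1/2-\eps$ \cite{LMNS,LSV}. This is the closest earlier guarantee, and recent work \cite{CRSVZ} still quotes it for matchings. Feldman and Ward \cite{FW} improve on local search when the number of matroids is large. The hardness bounds come from maximum coverage \cite{Fei} and from welfare maximization with coverage valuations \cite{KLMM,KPV}.

Several of our tools are borrowed. Sampling from a configuration LP and then resolving contention is standard in allocation problems \cite{FGMS,FV}. Our second phase divides each edge value by the probability that both endpoints are free, deletes overloaded vertices, and rounds the remaining small values. Hajiaghayi, Monemizadeh and Yang \cite{HMY} use these same steps for submodular matching in streams. Lemma~\ref{lem:round} is a special case, up to the error term, of their result on small values. We include a short proof based on the online rounding idea of Cohen and Wajc \cite{CW}. The new parts are the division of trucks into three classes, the contention rule, the postponement lemma, and their joint analysis.

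\section{Problem Definition}\label{sec:model}

\subsection{System Model}

\paragraph{Network:} There are $I$ FCs, $J$ DSs, a set of connections $(i,j)$, and slots $1,\dots,T$. Connection $(i,j)$ has transit time $\delta_{ij}$, measured in whole slots. DS $j$ has cutoff $t_j^{\text{(ad)}}\le T$. In each slot, at most $c_i$ trucks may leave FC $i$ and at most $b_j$ may reach DS $j$. We may assume $1\le c_i\le J$ and $1\le b_j\le I$.

\paragraph{Trucks:} A truck is a triple $f=(i,j,t)$, where $(i,j)$ is a connection, $t\ge1$, and the \emph{lag} $t_j^{\text{(ad)}}-t-\delta_{ij}$ is nonnegative. Every such triple may be used. This is the formal definition in \cite{BPGI}. That paper remarks that further slots could be forbidden, and we do not treat that extension.

\paragraph{Demand:} An order $o=(j,k,t)$ for product $k$ has weight $d_o\ge0$. It is covered by any truck in
\[
S_o=\{(i,j,t'):\ \text{FC $i$ stocks $k$, and } t'\ge t\}.
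\]
Thus $S_o$ is closed under postponement. For a vector $x$ we write $x(S)=\sum_{f\in S}x_f$.

\subsection{Optimization Model}

Problem $\cP$ asks for a set of trucks, at most one per connection, that respects both capacities and maximizes the weight of the covered orders. Its optimal value is $\opt$. An algorithm may ignore the limit per connection, since keeping only the latest truck on each connection preserves coverage. Problem $\cP^{\text{(ob)}}$ omits the bounds $b_j$, and $\cP^{\text{(ib)}}$ omits the bounds $c_i$.

\section{Theoretical Analysis of $\cP$ and its Variants}\label{sec:theory}

\subsection{Complexity Analysis}

For every $\eps>0$, all three problems are NP-hard to approximate within $1-1/e+\eps$. For $\cP^{\text{(ib)}}$ and $\cP$ this follows from the reduction in \cite{BPGI}. For $\cP^{\text{(ob)}}$, where \cite{BPGI} gives only NP-hardness, it follows directly from a known result. It is NP-hard to allocate items to agents with coverage valuations so as to obtain a $1-1/e+\eps$ fraction of the maximum welfare \cite{KLMM}, \cite[Section 2.1]{KPV}. Take $T=1$, zero transit times, one FC with $c_i=1$ per item, and one DS with its own products per agent. Hence $1-1/e$ is the exact threshold for both one-sided variants.

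\subsection{Guarantees}

\begin{theorem}\label{thm:main}
Consider $\cP$ with the cutoffs as its only timing restrictions.
\begin{itemize}
\item There is a randomized polynomial-time algorithm that always returns a feasible schedule and has expected coverage at least $0.58\cdot\opt$.
\item For every $\eps>0$, there is a randomized polynomial-time algorithm with expected coverage at least $(1-1/e-\eps)\cdot\opt$, whose schedule is feasible once the cutoffs and the horizon are extended by $O(\eps^{-7})$ slots.
\end{itemize}
\end{theorem}
\textbf{Proof.} See Section~\ref{sec:final}.

\section{Solving $\cP$}\label{sec:alg}

Fix a sufficiently small constant $\eps$ with $1/\eps$ integral. All constants hidden in $O(\cdot)$ are absolute. We treat sampling as exact, since polynomially many bits make the error negligible.

\subsection{Problem Reformulation}

Let $H_0=1$ and $H_{r+1}=\eps^{-10}H_r^2$. For an index $0\le r<1/\eps$, put
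\[
H=H_r,\qquad H'=H_{r+1},\qquad D=H'-H,\qquad \gamma=\eps^8/H^2 .
\]
Then $(1-\gamma)^D\le\eps$. A DS is \emph{small} if $b_j\le H$ and \emph{large} if $b_j>H'$. We use three classes of trucks:
\begin{itemize}
\item \emph{late} trucks go to a small DS and have lag less than $H$;
\item \emph{early} trucks go to a small DS and have lag at least $H'$;
\item \emph{bulk} trucks go to a large DS.
\end{itemize}
A \emph{configuration} of DS $j$ is a set of late trucks to $j$ that respects its inbound capacity. It has at most $H^2$ trucks, so there are polynomially many configurations. A DS that is not small has only the empty one.

Our relaxation chooses, for each DS $j$, the distribution of a random configuration $C_j$. For each configuration $C$ of $j$, it also chooses a vector $x^C\ge0$ supported on the early and bulk trucks to $j$. Each $x^C$ must respect the inbound capacity and have total at most $1$ on every connection. For a truck $f$ to $j$, let $\bar x_f=\Pr[f\in C_j]+\E x_f^{C_j}$. We require $\bar x$ to respect the outbound capacities, and we maximize
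\[
\sum_{o=(j,k,t)} d_o\,\E\min\big(1,\ |C_j\cap S_o|+x^{C_j}(S_o)\big).
\]
This is an LP in the variables $y_C=\Pr[C_j=C]$ and $y_Cx^C$, with one auxiliary variable for each minimum.

\begin{lemma}\label{lem:lp}
For some $r$, the LP value is at least $(1-2\eps)\opt$.
\end{lemma}
\textbf{Proof.} Charge each order covered by an optimal schedule to one truck that covers it. A truck lies outside the three classes for at most two values of $r$, one because of $b_j$ and one because of its lag. For some $r$, deleting these trucks therefore loses at most $2\eps\cdot\opt$. The remaining trucks give an LP solution. \hfill$\square$

\medskip
Fix the best $r$ and an optimal LP solution. For an order $o$ at DS $j$, let $s_{o,C}=0$ if $C$ covers $o$, and $s_{o,C}=\min(1,x^C(S_o))$ otherwise. Put
\[
\tau_o=\Pr[C_j\text{ covers }o],\qquad \sigma_o=\E s_{o,C_j}.
\]
Then $\tau_o+\sigma_o\le1$, and the LP value is $\sum_o d_o(\tau_o+\sigma_o)$.

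\subsection{First Phase: Resolving Contention}

Split every slot of FC $i$ into $c_i$ \emph{FC docks}. At a small DS $j$, split every slot that is at least $H$ before the cutoff into $b_j$ \emph{DS docks}. A \emph{pair} $(u,v)$ consists of an FC dock and a DS dock whose slots are joined by a truck. For $f=(i,j,t)$ let $p_f=\bar x_f/c_i$, and let $p_{uv}=p_f/b_j$ for each pair joined by $f$. Note that $\sum_up_{uv}\le1$.

For an FC dock $u$, let $\theta_u,\nu_u,\lambda_u$ be the sums of $p_f$ over the late, early and bulk trucks leaving its slot. Then $\theta_u+\nu_u+\lambda_u\le1$. We omit the subscript when $u$ is clear.

\paragraph{Tickets:} Claims on FC docks are made by placing tickets.
\begin{itemize}
\item Each small DS independently samples $C_j$. Each $f\in C_j$ chooses a uniform dock of its departure slot. It places $n\ge1$ \emph{late tickets} there with probability $e^{-p_f}p_f^{n-1}/n!$, and otherwise places none.
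\item Each DS dock $v$ independently places \emph{early tickets} on at most one FC dock, in such a way that their number on $u$ is Poisson with mean $p_{uv}$. This is possible because $\sum_u(1-e^{-p_{uv}})\le1$.
\end{itemize}
At a fixed FC dock, the counts from different sources are independent Poisson variables with means $p_f$ or $p_{uv}$. Let $F_u$ indicate that $u$ has a late ticket, and let $\kappa=0.61\,\theta/(1-e^{-\theta})$, with $\kappa=0.61$ at $\theta=0$.

\begin{lemma}\label{lem:rates}
Let $0\le\theta\le1$ and let $F$ be Bernoulli with mean $1-e^{-\theta}$. There are explicit numbers $w_0,w_1$ and $\pi_0,\pi_1\in[0,e]$, depending on $\theta$, such that:
\begin{enumerate}
\item[(i)] $\kappa+(1-\theta)\max(w_1,\pi_1)\le1$ and $(1-\theta)\max(w_0,\pi_0)\le1$.
\item[(ii)] $\E w_F=0.61$ and $0.39\le w_1\le w_0\le w_1+0.27$. Also, $w_0\nu\le0.99(1-e^{-\nu})$ for $0\le\nu\le1-\theta$.
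\item[(iii)] $\E\pi_F=\mu:=\min\big(1,\,0.87+0.26\,\theta/(1-\theta)\big)$ and $\E e^{-\pi_F}\le0.419$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:rates}.

\paragraph{Awards:} Each FC dock $u$ applies the following rule with its own coins and with $F=F_u$.
\begin{enumerate}
\item If it has early tickets, then with probability $w_F\nu/(1-e^{-\nu})$ it is awarded to a uniformly chosen one. The corresponding truck is scheduled and occupies the DS dock that placed the ticket.
\item If Step 1 makes no award, it makes at most one of the following awards. It goes to each bulk truck $f$ of its slot with probability $\pi_Fp_f/(1-w_F\nu)$. If $F=1$, it goes to the truck of a uniformly chosen late ticket with probability $\kappa/(1-w_1\nu)$.
\end{enumerate}
These are valid probabilities by Lemma~\ref{lem:rates}. Given the late tickets, $u$ goes to DS dock $v$ with probability $w_Fp_{uv}$, to bulk truck $f$ with probability $\pi_Fp_f$, and to some late truck with probability $\kappa F$. Finally, if more than $b_j$ awards arrive in one slot of a large DS $j$, we keep a uniform subset of $b_j$ and cancel the rest.

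Let $A_u$ indicate that $u$ made no award, and let $B_v$ indicate that $v$ is unoccupied. We call such docks \emph{spare}. Let $U_o$ indicate that order $o$ is still uncovered.

\begin{lemma}\label{lem:first}
The first phase has the following properties.
\begin{enumerate}
\item[(a)] $\E A_u\ge0.13+0.26\nu_u$ and $\E B_v\ge0.39$. Every pair has $q_{uv}:=\E A_uB_v\ge10^{-3}$. If the pair has $v$ at DS $j$, then $A_u$ and $B_v$ do not depend on $C_j$ or on the late tickets of $j$.
\item[(b)] For an order $o$ at a large DS, $\E U_o\le1-(0.581-O(\eps))\sigma_o$.
\item[(c)] For an order $o$ at a small DS $j$, $\E\big[U_o\exp(-0.32\,s_{o,C_j})\big]\le1-0.5805(\tau_o+\sigma_o)$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:first}.

\subsection{Second Phase: Postponing Trucks}

The second phase supplies the exponential factor in Lemma~\ref{lem:first}(c). Call a vector $z\ge0$ on pairs a \emph{spread matching} if its total at every dock is at most $1$ and all its entries are at most $\eps^7$. Let $z(S_o)$ be its total on the pairs whose truck lies in $S_o$. The algorithm maximizes
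\begin{equation}\label{eq:second}
\sum_o d_oU_o\big(1-e^{-z(S_o)}\big)
\end{equation}
over the spread matchings supported on spare docks. A piecewise-linear approximation of $1-e^{-x}$ turns this into an LP and loses a factor $1-\eps$.

To show that \eqref{eq:second} has a good solution, we move the early mass $\nu_t$ of each FC slot into later slots. By Lemma~\ref{lem:first}(a), the expected room per dock in slot $t$ is at least $0.39\,(1+2\nu_t)/3$.

\begin{lemma}[Postponement]\label{lem:post}
Let $(\nu_t)_{t\in\mathbb Z}$ be a finitely supported sequence in $[0,1]$. There are numbers $0\le k_{t,s}\le\gamma(1-\gamma)^s$, for $0\le s\le D$, such that for all $t$,
\[
\sum_sk_{t,s}\ge0.821\qquad\text{and}\qquad\sum_s\nu_{t-s}\,k_{t-s,s}\le\frac{1+2\nu_t}{3}.
\]
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:post}.

\begin{lemma}\label{lem:fill}
To each outcome of the first phase one can assign a spread matching $z$ on the spare docks such that, for every order $o$ at a small DS $j$,
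\[
\E\big(0.32\,s_{o,C_j}-z(S_o)\big)^+\le O(\eps)\,\sigma_o .
\]
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:fill}.

\begin{lemma}\label{lem:round}
Given a spread matching $z$, one can sample in polynomial time a matching in its support whose trucks cover each order $o$ with probability at least $(1-O(\eps))(1-e^{-z(S_o)})$.
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:round}.

\subsection{Approximation Algorithm}\label{sec:final}

The algorithm solves the LP for every $r$ and keeps the best solution. It runs the first phase, solves \eqref{eq:second}, and rounds the result by Lemma~\ref{lem:round}. It returns the trucks of both phases.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Every dock is used at most once. The late trucks to $j$ form a subset of $C_j$, and cancellation protects the large DSs. So the schedule is feasible. The running time is polynomial because $H$ is bounded by a constant.

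Compare the solution of \eqref{eq:second} with the vector $z$ of Lemma~\ref{lem:fill}. By Lemma~\ref{lem:round}, the expected coverage is at least
\[
(1-O(\eps))\sum_od_o\,\E\big[1-U_oe^{-z(S_o)}\big].
\]
For $x,y\ge0$ we have $e^{-x}\le e^{-y}+(y-x)^+$. Lemmas~\ref{lem:first} and~\ref{lem:fill} therefore bound each expectation below by $(0.5805-O(\eps))(\tau_o+\sigma_o)$. Here we use that $\tau_o=0$ at a large DS, and that $\tau_o=\sigma_o=0$ at a DS that is neither small nor large. By Lemma~\ref{lem:lp}, the expected coverage is at least $(0.5805-O(\eps))\opt$. This is at least $0.58\cdot\opt$ for small $\eps$.

For the second statement, maximize $\sum_od_o\min(1,x(S_o))$ over the fractional schedules $x$ of the original instance, with total at most $1$ per connection. The value is at least $\opt$. Average the postponements of $x$ by $0,1,\dots,\eps^{-7}-1$ slots. The average respects all capacities and has entries at most $\eps^7$. Split all slots of the extended instance into docks, and divide the value of each truck evenly among its pairs. This gives a spread matching with $z(S_o)\ge x(S_o)$. Apply Lemma~\ref{lem:round}, whose proof holds for DSs of any capacity, and use $1-e^{-x}\ge(1-1/e)\min(1,x)$. Rescaling $\eps$ completes the proof. \hfill$\square$

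\section{Discussion \& Conclusions}\label{sec:disc}

The best ratio achievable for $\cP$ in randomized polynomial time lies between $0.58$ and $1-1/e$, unless NP has randomized polynomial-time algorithms. We have not determined its exact value. The second part of Theorem~\ref{thm:main} suggests that the remaining difficulty lies with the trucks closest to their deadlines. Our proof relies on free postponement, so it does not cover arbitrary forbidden slots. Also, the configurations have constant but enormous size. The question in \cite{BPGI} of an efficient algorithm with a strong guarantee therefore remains open in its practical sense.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rates}}\label{app:rates}

The inequality $\theta/(1-e^{-\theta})\le1+\theta/2+\theta^2/12$ gives
\begin{equation}\label{eq:kappa}
\kappa\le0.61+0.305\,\theta+0.051\,\theta^2<1 .
\end{equation}
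For $\theta=1$, where $\mu=1$, take $w_0=w_1=0.61$ and $\pi_0=\pi_1=1$. For $\theta<1$, put
\[
\ell=0.39+0.085\,\theta+\frac{0.034\,\theta^2}{1-\theta},\qquad w_1=\min(0.61,\ell),\qquad\pi_1=\min(\mu,\ell).
\]
Define $w_0=w_1+e^\theta(0.61-w_1)$ and $\pi_0=\pi_1+e^\theta(\mu-\pi_1)$. These have the required means.

\emph{Part (ii).} The tangent at $1/2$ gives $0.27e^{-\theta}\ge0.2456-0.1638\,\theta$. Moreover,
\[
(1-\theta)\big(0.2456-0.1638\,\theta-(0.61-\ell)\big)=0.0256-0.1044\,\theta+0.1128\,\theta^2>0,
\]
since the discriminant is negative. Hence $w_0-w_1\le0.27$, and
\[
w_0=0.61+(1-e^{-\theta})(w_0-w_1)\le0.61+0.27\,\theta\le0.99\,(0.632+0.264\,\theta).
\]
The function $(1-e^{-\nu})/\nu$ is convex. Its tangent at $1$ shows that it is at least $0.632+0.264\,\theta$ for $\nu\le1-\theta$.

\emph{Part (i).} By \eqref{eq:kappa}, $(1-\theta)\ell=0.39-0.305\,\theta-0.051\,\theta^2\le1-\kappa$. Also $w_0\le1$ and $\pi_0\le e^\theta\le1/(1-\theta)$.

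\emph{Part (iii).} Let $\Delta=\mu-\pi_1\in[0,0.61]$. Then $\E e^{-\pi_F}=e^{-\mu}G(\theta,\Delta)$, where
\[
G(\theta,\Delta)=(1-e^{-\theta})e^\Delta+e^{-\theta-(e^\theta-1)\Delta}.
\]
The variable $\mu-\pi_F$ has mean $0$ and variance $(e^\theta-1)\Delta^2$, and it is at most $\Delta$. Since $(e^x-1-x)/x^2$ is increasing,
\[
G\le1+(e^\theta-1)(e^\Delta-1-\Delta)\le1+0.231\,\theta/(1-\theta).
\]
For $\theta\le1/3$ we have $\mu=0.87+0.26\,\theta/(1-\theta)$, so $e^{-\mu}G\le e^{-0.87}<0.419$.

For $\theta\ge1/3$ we have $\mu=1$ and $\Delta=(1-\ell)^+$, which is nonincreasing in $\theta$. The function $G$ is nondecreasing in both arguments, since raising either one spreads a mean-zero two-point distribution. On each interval below, we bound $\Delta$ at the left endpoint and evaluate $G$ with that bound at the right endpoint.
\begin{center}\small
\begin{tabular}{c|cccccccc}
$\theta$&$[\frac13,.5]$&$[.5,.6]$&$[.6,.65]$&$[.65,.7]$&$[.7,.75]$&$[.75,.8]$&$[.8,.9]$&$[.9,1)$\\\hline
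$\Delta\le$&.610&.551&.529&.514&.495&.470&.434&.259\\
$G\le$&1.133&1.132&1.133&1.137&1.138&1.134&1.132&1.055
\end{tabular}
\end{center}
Thus $e^{-\mu}G\le1.138/e<0.419$. \hfill$\square$

\subsection{Two Properties of the First Phase}\label{app:tools}

Before cancellation, the first phase is a function of independent \emph{seeds}. Each small DS has a \emph{late seed}, consisting of its configuration, its chosen docks and its late tickets. Each DS dock has its early tickets as a seed, and each FC dock has its coins.

\paragraph{Product bound.} Fix a DS $j$ and a set of FC docks. Say that a dock \emph{fails} if it is not awarded to a truck to $j$. We may also let each award count only if it passes an independent coin toss. Given all late seeds,
\begin{equation}\label{eq:prod}
\Pr[\text{all these docks fail}]\le\prod_u\Pr[u\text{ fails}].
\end{equation}
To see this, note that the docks act independently given all tickets. Fix all tickets except those of one DS dock $v$, and let $N_u$ be the number that $v$ places on $u$. The failure probabilities $\phi_u(N_u)$ are all nonincreasing if $v$ belongs to $j$, and all nondecreasing otherwise. Hence the numbers $a_u=\E\phi_u(N_u)/\phi_u(0)-1$ are at least $-1$ and share a sign. Since at most one $N_u$ is nonzero,
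\[
\E\prod_u\phi_u(N_u)=\Big(1+\sum_ua_u\Big)\prod_u\phi_u(0)\le\prod_u(1+a_u)\phi_u(0)=\prod_u\E\phi_u(N_u).
\]
The case $\phi_u(0)=0$ follows by continuity. So making the counts of $v$ independent cannot decrease the left side of \eqref{eq:prod}. Doing this for each $v$ in turn yields the right side.

\paragraph{Variance bound.} Let $Z$ be a function of the seeds, and let $Z^{(a)}$ be its value after seed $a$ is resampled. The Efron--Stein inequality \cite{BLM} states that $\Var Z\le\frac12\sum_a\E(Z-Z^{(a)})^2$. Consequently,
\begin{equation}\label{eq:es}
\Var Z\le M\Sigma\quad\text{if}\quad|Z-Z^{(a)}|\le M\text{ always and }\sum_a\E|Z-Z^{(a)}|\le\Sigma .
\end{equation}
A resampled seed \emph{touches} $u$ if it is the seed of $u$, or if its old or new value places a ticket on $u$. Only touched docks can change their award. We use two facts.
\begin{itemize}
\item[(V1)] A seed touches at most $2H^2$ docks. It therefore changes $O(H^2)$ of the indicators $A_u,B_v$.
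\item[(V2)] The expected number of seeds that touch a given $u$ is at most $1+2(\theta_u+\nu_u)\le3$. Apart from the seed of $v$, only a seed touching the dock that holds the tickets of $v$ can change $B_v$. So each indicator is changed by at most $4$ seeds in expectation.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:first}}\label{app:first}

\emph{Part (a).} We have $\E A_u=1-0.61(\theta+\nu)-\mu\lambda$ and $\mu\lambda\le0.87(1-\theta-\nu)+0.26\,\theta$. This gives the first bound. Also $\E B_v=1-0.61\sum_up_{uv}\ge0.39$.

Condition on all tickets and on coins of $u$ for which $A_u=1$. Dock $v$ has tickets on at most one FC dock. If that dock is not $u$, its Step 1 makes no award with probability at least $0.01$. Hence $q_{uv}\ge0.0013$.

An FC slot has at most one truck to $j$. For every dock paired with $v$, that truck is not late. These docks receive no late tickets from $j$, and their awards determine $A_u$ and $B_v$.

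\medskip
For the other parts, fix an order $o$ at DS $j$ and drop the index $o$. Choose vectors $0\le\xi^C\le x^C$, supported on $S_o$, with total $s_C$. For a dock $u$ of FC $i$ whose truck to $j$ is $f$, let $\zeta_u=\E\xi_f^{C_j}/c_i\le p_f$. Then $\sum_u\zeta_u=\sigma$.

\emph{Part (b).} Mark each award of $u$ to $f$ independently with probability $\zeta_u/p_f$. By \eqref{eq:prod} and convexity, the probability that there is no marked award is at most
\[
\E\exp\Big(-\sum_u\zeta_u\pi_{F_u}\Big)\le1-\sigma+\sum_u\zeta_u\E e^{-\pi_{F_u}}\le1-0.581\,\sigma .
\]
It remains to bound the cancellations. Let $N$ count the awards arriving in one slot of $j$. Since $\mu\le1$, we have $\E N\le b_j$. Given all tickets, the docks act independently, and $u$ goes to $f$ with probability at most $e^2p_f$, because $1-w_F\nu\ge1/e$. So \eqref{eq:es} applies to $N$ with $M=2H^2$ and $\Sigma=O(b_j)$. The same conditional bound shows that the award of $u$ to $f$ is made, marked and cancelled with probability at most
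\[
e^2\zeta_u\,\frac{\E(N+1-b_j)^+}{b_j}=O\big(\zeta_uH/\sqrt{b_j}\big)=O(\eps^5\zeta_u).
\]
Summing over $u$ proves (b).

\emph{Part (c).} Let $X=\exp(-\sum_u\zeta_uw_{F_u})$. It does not depend on the late seed of $j$. By Lemma~\ref{lem:rates}(ii), the sum in the exponent has mean $0.61\sigma$. It lies in an interval of length $0.27\sigma$ whose left end is at least $0.39\sigma$. Thus $X$ lies in an interval of length
\[
R=e^{-0.39\sigma}-e^{-0.66\sigma}\le e^{-0.61\sigma}(0.27\sigma+0.025\sigma^2).
\]
Hoeffding's lemma gives $\E X\le e^{-0.61\sigma+(0.27\sigma)^2/8}\le e^{-0.61\sigma}(1+0.0092\sigma^2)$.

By \eqref{eq:prod}, $\E[U\mid C_j=C]\le\E X$ for every $C$. Suppose now that $C$ contains a truck $f\in S_o$, and condition also on the dock that $f$ chooses. Let $n$ be the number of late tickets placed on that dock by other DSs. If $f$ places $m\ge1$ tickets, it wins with probability $\kappa m/(m+n)$. Averaging over $m$ gives
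\[
\sum_{m\ge1}\frac{e^{-p_f}p_f^{m-1}}{m!}\cdot\frac{\kappa m}{m+n}=\E[W\mid n],\qquad W=\frac{\kappa}{1+n+n'},
\]
where $n'$ is an independent Poisson variable with mean $p_f$. The sum $n+n'$ is Poisson with mean $\theta$, so $\E W=0.61$. By \eqref{eq:kappa},
\[
\E(0.61-W)^+=\E(W-0.61)^+=e^{-\theta}(\kappa-0.61)\le0.356\,\theta e^{-\theta}\le0.131 .
\]
Adding this dock to \eqref{eq:prod}, we obtain
\[
\E[U\mid C_j=C]\le\E(1-W)X=0.39\,\E X+\E(0.61-W)X\le0.39\,\E X+0.131R .
\]
The last step subtracts from $X$ its minimum value, which is allowed because $\E(0.61-W)=0$.

We have $s_C=0$ when $C$ covers $o$, and $e^{-0.32s}\le1-0.2738s$ on $[0,1]$. The expectation in (c) is therefore at most
\[
Q(\tau,\sigma)=e^{-0.61\sigma}\Big[(1-0.61\tau-0.2738\sigma)(1+0.0092\sigma^2)+0.131\,\tau(0.27\sigma+0.025\sigma^2)\Big].
\]
This is affine in $\tau$, so it suffices to check $\tau=0$ and $\tau=1-\sigma$.

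First, $Q(0,\sigma)\le(1-0.2738\sigma)e^{-0.6\sigma}$. This function is convex on $[0,1]$, equals $1$ at $0$, and is below $0.4$ at $1$. Hence $Q(0,\sigma)\le1-0.6\sigma$. Second, expanding gives
\[
e^{0.61\sigma}Q(1-\sigma,\sigma)\le0.39+0.3716\sigma-0.0285\sigma^2\le0.3955+0.3471\sigma\le0.4195\,e^{0.61\sigma}.
\]
The middle inequality holds because $0.0245^2<4\cdot0.0055\cdot0.0285$. The last follows from the tangent to the exponential at $\sigma=1/2$. So $Q(1-\sigma,\sigma)\le1-0.5805$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:post}}\label{app:post}

Consider the transportation problem in which source $t$ has supply $0.821\nu_t$, sink $t$ has capacity $(1+2\nu_t)/3$, and the arc from $t$ to $t+s$ has capacity $\nu_t\gamma(1-\gamma)^s$ for $0\le s\le D$. If all supply can be shipped, dividing the arc flows by $\nu_t$ gives the numbers $k_{t,s}$. Where $\nu_t=0$, take $k_{t,s}=\gamma(1-\gamma)^s$.

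Fix a set of sources. Let $a_t=\nu_t$ on this set and $a_t=0$ elsewhere. Put $\bar a_t=\sum_{s\ge0}\gamma(1-\gamma)^sa_{t-s}\in[0,1]$, so that $\sum\bar a_t=\sum a_t$. The terms with $s>D$ total at most $\eps\sum a_t$, and $\nu_t\ge a_t$. By the max-flow min-cut theorem, it suffices to prove
\begin{equation}\label{eq:cut}
\sum_t\Big(\bar a_t-\frac{1+2a_t}3\Big)^+\le(0.179-\eps)\sum_ta_t .
\end{equation}

Let $\psi(x)=(x-\frac13)^+$ and $\Psi=\psi^2/2$. The summand in \eqref{eq:cut} is convex in $a_t$ for fixed $\bar a_t$, and it vanishes at $a_t=1$. So it is at most $(1-a_t)\psi(\bar a_t)$. The geometric weights give $a_t-\bar a_t=\frac{1-\gamma}\gamma(\bar a_t-\bar a_{t-1})$. Since $\Psi$ is convex with derivative $\psi$,
\[
\sum_t(a_t-\bar a_t)\psi(\bar a_t)\ge\frac{1-\gamma}\gamma\sum_t\big(\Psi(\bar a_t)-\Psi(\bar a_{t-1})\big)=0 .
\]
The left side of \eqref{eq:cut} is therefore at most $\sum_t(1-\bar a_t)\psi(\bar a_t)$. Finally, $(x-1/\sqrt3)^2\ge0$ gives
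\[
(1-x)\psi(x)\le\Big(\frac43-\frac2{\sqrt3}\Big)x\le0.1787\,x\qquad(0\le x\le1).
\]
This proves \eqref{eq:cut} for $\eps\le0.0003$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:fill}}\label{app:fill}

For each FC $i$, apply Lemma~\ref{lem:post} to the values $\nu$ of its slots, and call the result $k^i$. For a pair $(u,v)$ with truck $(i,j,t)$, define
\begin{equation}\label{eq:r}
\rho_{uv}=\frac{0.39(1-\eps)}{c_ib_j}\sum_{s=0}^Dk^i_{t-s,s}\,x^{C_j}_{(i,j,t-s)} .
\end{equation}
An early truck postponed by at most $D$ slots has lag at least $H$, so every postponed truck has its $c_ib_j$ pairs. Since $x^{C_j}$ has total at most $1$ per connection, the total of $\rho$ between one FC dock and one DS is at most $\gamma$. We also have
\begin{equation}\label{eq:loads}
\sum_u\rho_{uv}\le(1-\eps)\E B_v,\qquad\sum_v\E\rho_{uv}\le(1-\eps)\E A_u .
\end{equation}
The first bound uses $k^i_{t,s}\le\gamma(1-\gamma)^s$ and the inbound constraints on $x^{C_j}$. The second uses the last inequality of Lemma~\ref{lem:post}. Both then follow from Lemma~\ref{lem:first}(a).

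Let $L_u=\sum_v\rho_{uv}B_v/q_{uv}$ and $L_v=\sum_u\rho_{uv}A_u/q_{uv}$. Set
\[
z_{uv}=\rho_{uv}A_uB_v/q_{uv}\ \text{ if }L_u\le1\text{ and }L_v\le1,\qquad z_{uv}=0\ \text{ otherwise}.
\]
Its entries are at most $10^3\gamma\le\eps^7$, so $z$ is a spread matching on the spare docks.

\paragraph{DS docks are rarely overloaded.} Let $v$ belong to $j$, and condition on the late seed of $j$. This fixes the coefficients of $L_v$. By Lemma~\ref{lem:first}(a), it does not affect $B_v$ or the indicators in $L_v$. The coefficients are $O(\gamma)$ and have total $O(1)$. By (V1) and (V2), \eqref{eq:es} holds with $M=O(H^2\gamma)=O(\eps^8)$ and $\Sigma=O(1)$. By \eqref{eq:loads}, $\E B_vL_v\le(1-\eps)\E B_v$. The covariance of $B_v$ and $L_v$ is $O(\eps^4)$ in absolute value, so $\E L_v\le1-\eps+O(\eps^4)$. Chebyshev's inequality gives $\Pr[L_v>1\mid C_j]=O(\eps^6)$.

\paragraph{FC docks are rarely overloaded.} Here we first work without conditioning. Resampling a late seed changes the coefficients of only one DS. Their total is $O(\gamma)$, and the expected total over all DSs is $O(1)$. Also, $\rho_{uv}$ is independent of $(A_u,B_v)$ and of whether a given resampling changes $B_v$, by Lemma~\ref{lem:first}(a). So again $M=O(\eps^8)$, $\Sigma=O(1)$ and $\E A_uL_u\le(1-\eps)\E A_u$. As before, $\Pr[L_u>1-M]=O(\eps^6)$. Replacing the late seed of any DS $j$ by a fixed value moves $L_u$ by at most $M$. Hence $\Pr[L_u>1\mid C_j]=O(\eps^6)$.

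\paragraph{Each order keeps its mass.} Fix an order $o$ at $j$, and condition on a late seed with $C_j=C$ and $s_C>0$. Let $\xi^C$ be as in Appendix~\ref{app:first}. Define $\rho'$ on the pairs of $j$ by \eqref{eq:r}, with $\xi^C/s_C$ in place of $x^{C_j}$. Then $s_C\rho'\le\rho$, and $\rho'$ is supported on $S_o$ because $S_o$ is closed under postponement. Its total is at most $1$ and at least $0.39\cdot0.821\,(1-\eps)\ge0.32$. Its total at any one dock is at most $\gamma$.

Thus $Z=\sum\rho'_{uv}A_uB_v/q_{uv}$ has mean at least $0.32$, and it has variance $O(\eps^8)$ by \eqref{eq:es}. Moreover,
\[
z(S_o)/s_C\ge Z-10^3\sum_{(u,v)}\rho'_{uv}\,\mathbf 1[L_u>1\text{ or }L_v>1].
\]
It follows that $\E[(0.32s_C-z(S_o))^+\mid C_j=C]=O(\eps^4)s_C$. Averaging over $C$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Process the FC docks in a fixed order. Each DS dock \emph{waits} until it picks an FC dock. When $u$ is processed, put
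\[
h_v=1-(1-\eps)\sum_{u'\text{ before }u}z_{u'v}\ge\eps,\qquad\eta_v=\frac{(1-\eps)z_{uv}}{h_v},\qquad Y=\sum_{v\text{ waiting}}\eta_v .
\]
Within each DS, the waiting docks pick $u$ independently with probabilities $\eta_v$. If $Y>1$, different DSs act independently. If $Y\le1$, the probabilities that the individual DSs make a pick sum to at most $1$, and we couple them so that at most one DS does. We match $u$ to any one of its pickers.

The coupling does not change the conditional law of the picks within a DS. So the docks of one DS make independent picks overall. Dock $v$ waits until $u$ with probability $h_v$, and picks $u$ with probability $(1-\eps)z_{uv}$. Any two waiting docks $v,v'$ both keep waiting with probability at most $(1-\eta_v)(1-\eta_{v'})$. By induction, the waiting indicators have nonpositive covariances. Therefore
\[
\E Y\le1-\eps,\qquad\Var Y\le\sum_vz_{uv}^2/h_v\le\eps^6,\qquad\Pr[Y>1]\le\eps^4 .
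\]
When $Y\le1$, all picks of $u$ name the same truck, and that truck is scheduled. The probability that $v$ picks $u$ while $Y>1$ is at most $\eta_v\eps^4\le\eps^3z_{uv}$.

Take any set of pairs whose trucks lie in $S_o$, and let $m$ be its total $z$-value. Then $o$ is covered with probability at least $1-e^{-(1-\eps)m}-\eps^3m$. If $z(S_o)\le2/\eps$, take all such pairs and use $m\le(1+m)(1-e^{-m})$. Otherwise take a set with $1/\eps\le m\le2/\eps$. In both cases the bound is at least $(1-O(\eps))(1-e^{-z(S_o)})$. \hfill$\square$

\end{document}
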